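# Private Minimum Spanning Trees with Second-Order Optimal Error in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of an approximate minimum spanning tree (MST) of a public graph with $n$ vertices and $m$ edges whose weights are private. The privacy notion is $\rho$-zero-concentrated differential privacy (zCDP), and neighboring inputs differ by at most $\Delta_\infty$ on every edge. The optimal error is known to have order $n^{3/2}\log(n)\Delta_\infty/\sqrt\rho$. We show that, for $\rho\le n/\ln^3 n$, it equals
$$\frac{n^{3/2}\Delta_\infty}{\sqrt{6\rho}}\Big(\ln n-\tfrac23\ln\ln n\pm O(1)\Big),$$
and we attain it in expected time $O(m)$. On sparser graphs the average degree replaces $n$ inside the logarithms, and the bound is tight on every regular graph. Input perturbation, the best previous method, has asymptotically at least $\sqrt3$ times this error for every continuous i.i.d. noise distribution. Our main tool is a selection mechanism that saves privacy by hiding its temperature and by damping its most likely outcomes.

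## 1 Introduction

Minimum spanning trees are a basic step in single-linkage clustering and in fitting tree-structured models for synthetic data. In both applications, a single person's record can affect every edge weight slightly.

We therefore consider a public, connected, simple graph $G=(V,E)$ with private weights $w\in\mathbb R^E$. Two weight vectors are *neighbors* if $\|w-w'\|_\infty\le\Delta_\infty$. The task is to release a spanning tree $T$ with small *error* $w(T)-w(T^*)$, where $T^*$ is an MST.

### 1.1 Previous Work

| Reference | Category | Error | Time |
|---|---|---|---|
| Sealfon [15], Gaussian version | Post-processing | $O(n^2\sqrt{\log n})$ | $O(n^2)$ |
| Pinot [14] | In-place | $O(n^{3/2}\log n)$ | $O(n^3)$ |
| Pagh, Retschmeier [12] | In-place | $O(n^{3/2}\log n)$ | $O(m+n^{3/2}\log (n)/\sqrt\rho)$ |
| Pagh, Retschmeier, Wu, Zhang [13] | Input perturbation | $O(n^{3/2}\log n)$ | $O(m)$ expected |
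| Wu, as reported in [12] | Lower bound | $\Omega(n^{3/2}\log n)$ | |
| **Theorems 1.1 and 1.2** | In-place, lower bound | $\frac{n^{3/2}}{\sqrt6}(\ln n-\frac23\ln\ln n\pm O(1))$ | $O(m)$ expected |
| **Theorem 1.3** | Lower bound for input perturbation | $(1-o(1))\frac{n^{3/2}}{\sqrt2}\ln n$ | |

*Table 1: Worst-case error under $\rho$-zCDP, in units of $\Delta_\infty/\sqrt\rho$.*

Earlier algorithms are of three kinds.

- *Post-processing* algorithms [15] privatize the entire weight vector before computing a tree.
- *In-place* algorithms [14, 12] make one private selection per tree edge. The main theorem of Pagh and Retschmeier [12], which we improve, does this in linear time on dense graphs.
- *Input perturbation* [13] adds i.i.d. noise to the weights but publishes only the resulting tree. It takes linear time at every density, and [13] also proves a nearly matching lower bound under approximate privacy.

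Under pure privacy, Hladík and Tětek [7] determine the error on each graph up to a logarithmic factor. Imola, Pagh and Retschmeier [8] give density-dependent bounds for $\ell_1$ neighbors. These results leave constant factors open.

### 1.2 Our Contributions

Throughout, let $h=2+\ln(2m/n)$ and assume $0<\rho\le n/\ln^3n$. All implicit constants are absolute.

**Theorem 1.1.** *There is a $\rho$-zCDP algorithm with expected running time $O(m)$ whose error is at most*
$$\frac{n^{3/2}\Delta_\infty}{\sqrt{6\rho}}\Big(h-\tfrac23\ln h+O(1)\Big),$$
*both in expectation and with probability $1-n^{-\omega(1)}$.*

**Theorem 1.2.** *Let $G$ have minimum degree at least $m/n$. Every $\rho$-zCDP algorithm for $G$ has, on some weights, expected error at least*
$$\frac{n^{3/2}\Delta_\infty}{\sqrt{6\rho}}\Big(h-\tfrac23\ln h-O(1)\Big).$$

On $K_n$ we have $h=\ln n+O(1)$, which gives the formula in the abstract. No better analysis or choice of noise lets input perturbation match it.

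**Theorem 1.3.** *Let $Z$ have i.i.d. entries from an atomless distribution, which may depend on $n,\rho,\Delta_\infty$. If releasing the MST of $K_n$ under $w-Z$ is $\rho$-zCDP, then its expected error on some $w$ is at least $(1-o(1))\,n^{3/2}\ln(n)\Delta_\infty/\sqrt{2\rho}$.*

**Technical Overview.** We repeatedly select a light edge from a small cut. Consider the exponential mechanism [10] on $d$ candidates with inverse temperature $\lambda$. Its privacy cost is proportional to $\lambda^2$. Its regret is minus the derivative of a log-partition function. If $\lambda$ is uniform on $[0,1]$, the regret therefore integrates to at most $\ln d$, while the average cost is $1/3$. This explains the factor $\sqrt3$.

That identity is standard thermodynamic integration. Cesari and Colomboni [5] use a similar potential argument in private online learning, and randomized noise scales appear in [11]. Reaching the second-order term takes three further steps.

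1. *Damping.* The integral is close to $\ln d$ only when the best candidate is fairly likely at $\lambda\approx1$. Making likely candidates less sensitive then saves privacy. This is worth $\frac12\ln\ln d$.
2. *Hiding the temperature.* The selected candidate does not determine $\lambda$, so the true cost is below $\mathbb E\lambda^2$. We quantify this by an integration by parts modeled on the van Trees inequality. This is worth $\frac16\ln\ln d$.
3. *Balancing.* Depending on the input, each gain appears either in privacy or in regret. A slightly data-dependent coin exchanges one for the other, so both guarantees hold on every input.

The lower bound is a fingerprinting argument in the tradition of [2, 16], carried out with the random-sign technique of [17]. Our prior has the right tail of a squared Airy function. Airy densities also arise in the design of optimal additive noise [1].

**Limitations.** The order of the worst-case error was already tight, so our gain lies in the leading constant and the next term. The $O(1)$ is not optimized, and we make no claim about small instances. We assume exact real arithmetic and sampling. Privacy covers the output, not the running time.

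## 2 Preliminaries

By scaling, assume $\Delta_\infty=1$. The letters $c,C$ denote positive absolute constants that may change between uses.

A mechanism is $\rho$-zCDP [3] if its output laws on neighbors satisfy $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$, where $D_\alpha$ is the Rényi divergence. This implies $\mathrm{KL}(P\|P')\le\rho$. The parameters add under adaptive composition.

For an order $\alpha>1$ and a sensitivity $\eta>0$, write
$$K(P,P')=(\alpha-1)D_\alpha(P\|P')=\ln\mathbb E_{P'}(P/P')^\alpha,\qquad s=\alpha\eta,\qquad \beta=\tfrac12\alpha(\alpha-1)\eta^2 .$$
Note that $\beta\le s^2/2$. The next lemma refines the bounded-range inequality $K\le\beta\lambda^2$ of Cesar and Rogers [4]. Proofs for this section are in Appendix A.1.

**Lemma 2.1.**

*(a) If $Z\in[-1,1]$, then $|\mathbb E(Z-\mathbb EZ)^3|\le4\sqrt{1-\operatorname{Var}Z}$.*

*(b) Suppose $\ell=\ln(P/P')$ takes values in an interval of length $2\lambda\eta$. Define the deficiency $\varepsilon=1-\operatorname{Var}_{P'}(\ell)/(\lambda\eta)^2\in[0,1]$. Then*
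$$K(P,P')\le\beta\lambda^2\big(1-c\varepsilon-c\min\{1,s^2\lambda^2\}\big).$$

**Selection.** Given costs $y\in\mathbb R^d$, the *regret* of candidate $i$ is $g_i=y_i-\min_k y_k$. Put
$$F(\lambda)=\ln\sum_ie^{-\lambda g_i},\qquad p_\lambda(i)=e^{-\lambda g_i-F(\lambda)}.$$
Under $p_\lambda$, the regret has mean $-F'(\lambda)$ and variance $F''(\lambda)$. So $F$ is convex and nonincreasing, with $F(0)=\ln d$ and $F\ge0$. As a function of $y$, $F(\lambda)$ is $2\lambda$-Lipschitz in $\ell_\infty$. Lemma 2.1(b) applies to $p_\lambda$ on inputs at distance at most $\eta$.

### 2.1 Input Perturbation

We use the algorithm of [13] for the last few edges, in the following form.

**Lemma 2.2.** *On a connected multigraph with $k+1\ge2$ vertices and at most $m$ edges, there is a $\rho'$-zCDP algorithm with expected time $O(m)$ whose error exceeds $\sqrt{2k/\rho'}\,(k\ln(2em/k)+t)$ with probability at most $e^{-t}$.*

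## 3 Sharper Private Selection

Fix an integer $N\ge N_0$, where $N_0$ is a sufficiently large constant, and set
$$L=N^3,\qquad \tau=L^{-1/2}.$$
In this section $\ln d\le L$, and $y,y'$ are inputs with $\|y-y'\|_\infty\le\eta\le1/L$.

### 3.1 Damping the Top Candidates

Let $\Phi(u)=u+\min\{u,\sqrt{\tau u}\}$. The *damped distribution* is
$$\tilde p_\lambda(i)=\Phi(u_i),\qquad u_i=te^{-\lambda g_i},$$
where $t$ is the unique value for which these probabilities sum to one. Since $u\le\Phi(u)\le2u$, we have $\frac12e^{-F(\lambda)}\le t\le e^{-F(\lambda)}$.

The *top mechanism* draws $v\in[0,1]$ with density $2(1-v)$, sets $\lambda=1+2\tau v$, and samples from $\tilde p_\lambda$. Define
$$f(v)=\min\{F(1+2\tau v),\tfrac12\ln L\},\qquad S_{\rm top}=\frac1N\sum_{k=1}^Nf(k/N).$$
The statistic $S_{\rm top}$ is $O(1)$-Lipschitz in $y$. By monotonicity, $S_{\rm top}\le\int_0^1f\le S_{\rm top}+O(1)$.

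**Lemma 3.1.**

*(a) The expected regret $R_{\rm top}$ of the top mechanism satisfies $\tau R_{\rm top}\le F(1)-S_{\rm top}+3$.*

*(b) For each $\lambda$, the log-ratio of the damped distributions at $y$ and $y'$ lies in an interval of length $2\lambda\eta$. For any constant $c_0>0$, the deficiencies satisfy*
$$c_0\tau\,\mathbb E\,\varepsilon_\lambda\ \ge\ \frac{2}{3L}\Big(\tfrac12\ln L-S_{\rm top}(y')\Big)-O(1/L).$$

*Proof.* (a) Let $\tilde F(\lambda)=\sum_i\int_0^{u_i}\Phi(u)\frac{du}u-\ln t$. Since $\sum_iu_i\le1$, we have $F\le\tilde F\le F+3$. When we differentiate, the terms involving the derivative of $t$ cancel, because $\sum_i\Phi(u_i)=1$. Thus $-\tilde F'$ is the expected regret under $\tilde p_\lambda$. Integration by parts gives
$$\tau R_{\rm top}=\tilde F(1)-\int_0^1\tilde F(1+2\tau v)\,dv\le F(1)+3-S_{\rm top}.$$

(b) Primes now refer to the input $y'$. Put $x_i=\lambda(y_i-y_i')$. Then $\ln(u_i/u_i')=\kappa-x_i$ for some $\kappa$ independent of $i$. The slope of $\ln\Phi$ against $\ln u$ lies in $[3/4,1]$. Hence the log-ratio is
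$$\ell_i=\zeta_i(\kappa-x_i),$$
where $\zeta_i\in[3/4,1]$ is an average slope. The $\ell_i$ cannot be all positive or all negative, so $|\kappa|\le\lambda\eta$. Consequently every $\ell_i$ lies in $[\kappa-\lambda\eta,\kappa+\lambda\eta]$.

Take expectations under $\tilde p'_\lambda$. From $\mathbb Ee^\ell=1$ we get $|\mathbb E\ell|=O(\eta^2)$. Therefore
$$\mathbb E\ell^2\le\mathbb E\,\zeta(\kappa-x)^2=\mathbb E\,\zeta x^2+2\kappa\,\mathbb E\ell-\kappa^2\,\mathbb E\zeta\le\lambda^2\eta^2\,\mathbb E\zeta+O(\eta^3),$$
and $\varepsilon_\lambda\ge\mathbb E(1-\zeta)-O(\eta)$.

Let $z=\frac12\ln L-f(v)\ge0$, evaluated at $y'$. Suppose $e^z\ge4$. A best candidate $i$ for $y'$ then has $u_i'\ge\tau e^z/2\ge2\tau$, and $u_i$ is within a factor two of $u_i'$. For $u>\tau$ the slope is at most $1-\frac14\sqrt{\tau/u}$. This candidate thus contributes at least $\sqrt{\tau u_i'}/6\ge\tau e^{z/2}/9$ to $\mathbb E(1-\zeta)$. Whether or not $e^z\ge4$, we conclude that
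$$\varepsilon_\lambda\ge\tau e^{z/2}/9-O(\tau).$$

Hence $c_0\tau\,\mathbb E\varepsilon_\lambda\ge L^{-1}\int_0^1c(1-v)e^{z/2}dv-O(1/L)$. Apply the inequality $ke^{z/2}\ge z-2\ln(2/k)$ with $k=c(1-v)$. Since $\ln(1-v)$ is integrable, the integral is at least $\int_0^1z\,dv-O(1)\ge\frac12\ln L-S_{\rm top}(y')-O(1)$. This implies the claim. ∎

### 3.2 Hiding the Temperature

Divide $[0,1]$ into blocks $I_j=[j/N,(j+1)/N]$ for $0\le j<N$. Let $b_0=b_N=0$ and $b_j=1/(6Nj^2)$ otherwise. Give block $j$ the probability
$$\pi_j=1/N+b_j-b_{j+1}.$$
Then $\pi_0=5/(6N)$, and $\pi_j\ge1/N$ for $j\ge1$.

The *block mechanism* $P_j$ draws $\lambda$ uniformly from $I_j$, raises it to $1/L$ if it is smaller, and outputs a sample from $p_\lambda$. It does not output $\lambda$. Raising $\lambda$ affects only block $0$ and cannot increase the expected regret. Define
$$r_j=N\Big(F\big(\tfrac jN\big)-F\big(\tfrac{j+1}N\big)\Big),\qquad Q=\sum_{j=1}^{N-1}b_j(r_{j-1}-r_j),\qquad S_{\rm bot}=\min\{Q,\tfrac13\ln L\}.$$
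The expected regret of $P_j$ is at most $r_j$, and summation by parts gives
$$\sum_j\pi_jr_j=\ln d-F(1)-Q.\tag{1}$$
Each $r_j$ is $4(j+1)$-Lipschitz in $y$, so $S_{\rm bot}$ is $O(1)$-Lipschitz. Moreover, $r_{j-1}-r_j=\int F''(\lambda)(1-|N\lambda-j|)_+\,d\lambda$. Adding these tent functions yields
$$Q\ge\sum_{j=1}^{N-2}b_{j+1}\int_{I_j}F''\ge0.\tag{2}$$

**Lemma 3.2.** *Let $s\le24$. There are numbers $0\le k_j\le C$ depending only on $N,\eta,\alpha$, and numbers $0\le\tilde\gamma_j\le N^{-2}$ that also depend on $y,y'$, such that $K(P_j,P_j')\le\beta(k_j-\tilde\gamma_j)$ and*
$$\sum_j\pi_jk_j=\frac13+\frac{\ln L}{9L}-\Theta(s^2)\pm O(1/L),\tag{3}$$
$$\sum_j\pi_j\tilde\gamma_j\ge\frac2{3L}\Big(\tfrac13\ln L-S_{\rm bot}(y')\Big)-O(1/L).\tag{4}$$

*Proof.* Write $\mathbb E_j$ for the average over $I_j$. Let $J=\lfloor u_0N\rfloor$, where $u_0>0$ is a small constant fixed below.

*Blocks $j=0$ and $j>J$.* Revealing $\lambda$ can only increase $K$. Apply Lemma 2.1(b) for each $\lambda$. Then apply Hoeffding's lemma to $\lambda^2$, whose range is at most $2/N$. This gives the claim with
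$$\tilde\gamma_j=0,\qquad k_j=\mathbb E_j\lambda^2-cs^2(j/N)^4+s^2/N^2+1/L.$$
Here $c$ is taken small enough that $k_j\ge0$.

*Blocks $1\le j\le J$: reduction to a second moment.* Write $y=y'-\eta\sigma$ with $\|\sigma\|_\infty\le1$, and let $\bar\lambda=(j+1)/N$. Draw $(\lambda,i)$ as the mechanism does on $y'$, and evaluate $F,g,p_\lambda$ at $y'$. Set
$$\mu(\lambda)=\sum_ip_\lambda(i)\sigma_i,\qquad X=\lambda(\sigma_i-\mu(\lambda)),\qquad W=\mathbb E[X\mid i],$$
$$\gamma_j=\mathbb E_j\lambda^2-\mathbb EW^2=\mathbb E_j\big[\lambda^2(1-\operatorname{Var}_{p_\lambda}\sigma)\big]+\mathbb E(X-W)^2 .$$
Lemma 2.1(a) and Cauchy–Schwarz give $|\mathbb EX^3|\le4\bar\lambda^2\sqrt{\gamma_j}$. As $|X|,|W|\le2\bar\lambda$, we also have $|\mathbb EW^3-\mathbb EX^3|\le12\bar\lambda^2\sqrt{\gamma_j}$.

For fixed $\lambda$, the likelihood ratio of $y$ to $y'$ is $\exp(\eta X+O(\eta^2))$. Averaging conditionally on $i$ shows that $Z=\eta^{-1}\ln(P_j/P_j')$ equals $W+O(\eta)$. Also $|Z|\le2\bar\lambda$ and $\mathbb EW=0$.

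Let $\mathcal V(u)$ be the variance of $Z$ under $P_j'$ tilted by $e^{uZ}$. Its first two derivatives are the third and fourth cumulants, so
$$\mathcal V(0)=\mathbb EW^2+O(\eta),\qquad |\mathcal V'(0)|\le16\bar\lambda^2\sqrt{\gamma_j}+O(\eta),\qquad|\mathcal V''|\le C\bar\lambda^4.$$
By identity (8) in Appendix A.1, $K\le\beta\max_{0\le u\le s}\mathcal V(u)$. Using $16s\bar\lambda^2\sqrt{\gamma_j}\le\bar\lambda^2\gamma_j+64s^2\bar\lambda^2$, we get
$$K(P_j,P_j')\le\beta\big(k_j-(1-\bar\lambda^2)\gamma_j\big),\qquad k_j:=\mathbb E_j\lambda^2+Cs^2\bar\lambda^2+C/L.$$

*A lower bound on $\gamma_j$.* Let $A_j=1/(3N^2(j+1))$. Let $a(\lambda)$ be the trapezoid on $I_j$ that vanishes at both ends, has height $A_j$, and has ramps of length $1/(2N\sqrt j)$. Define
$$Y=\sigma_i\big(a'(\lambda)-a(\lambda)(g_i+F'(\lambda))\big).$$
Since $Yp_\lambda(i)=\sigma_i\,\partial_\lambda(a\,p_\lambda(i))$, we have $\mathbb E[Y\mid i]=0$. Hence $\mathbb EW^2\le\mathbb E(X+Y)^2$. From $\sigma_i^2\le1$ and $\mu'=-\sum_ip_\lambda(i)\sigma_i(g_i+F')$ we obtain
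$$\mathbb E[(X+Y)^2\mid\lambda]\le(\lambda+a')^2+a^2F''-(\lambda^2+2\lambda a')\mu^2-\lambda a(\mu^2)'.$$
After integration by parts over $I_j$, the coefficient of $\mu^2$ is
$$a-\lambda a'-\lambda^2\le N^{-2}\big(\tfrac16+\tfrac23\sqrt j-j^2\big)\le0.$$
Since $\int\lambda a'=-\int a$, it follows that
$$\gamma_j\ge N\int_{I_j}\big(2a-a'^2-a^2F''\big)\ge2A_j-\frac{j^{-3/2}}{N^2}-NA_j^2\int_{I_j}F''.\tag{5}$$

*Summation.* Put $\tilde\gamma_j=(1-\bar\lambda^2)\min\{\gamma_j,2A_j\}$. The minimum also satisfies the final bound in (5). We have
$$A_j^2=\frac{2b_{j+1}}{3L},\qquad\frac1N\sum_{j=1}^J2A_j=\frac{2\ln L}{9L}\pm O(1/L),\qquad\frac1N\sum_{j=1}^J2A_j\Big(\frac{j+1}N\Big)^2=O(1/L).$$
Together with (2) and $\pi_j\ge1/N$, these prove (4) with $Q$ in place of $S_{\rm bot}$. If $Q>\frac13\ln L$, then (4) holds because its left side is nonnegative.

Finally,
$$\sum_j\pi_j\mathbb E_j\lambda^2=\frac13+\sum_{j=1}^{N-1}b_j\frac{2j}{N^2}=\frac13+\frac{\ln L}{9L}\pm O(1/L).$$
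The negative terms in $s^2$ have total magnitude $\Theta(s^2)$, uniformly for $u_0\le1/2$. The positive ones total $O((u_0^2+N^{-2})s^2)$. Choosing $u_0$ small and then $N_0$ large proves (3). ∎

### 3.3 The Full Selection Algorithm

Define
$$\omega(y)=\tau-\frac{S_{\rm top}(y)+S_{\rm bot}(y)}L\in[\tau/2,\tau].$$

> **Algorithm 1: Select$(y)$**
> 1. Draw a label $j\sim\pi$.
> 2. With probability $\omega/(1+\omega)$, draw $i$ from the top mechanism. Otherwise draw $i$ from $P_j$.
> 3. Return $(j,i)$.

Let $M_j,M_j'$ be the laws of $i$ given $j$ on the inputs $y,y'$.

**Lemma 3.3.**

*(a) The expected regret is at most $(\ln d+O(1))/(1+\tau)$, and $\Pr[g_i>x]\le2de^{-x/L}$.*

*(b) For a suitable absolute constant $C_1$, let*
$$\bar c=\frac13+\frac{2\tau}3-\frac{4\ln L}{9L}+\frac{C_1}L.$$
*For every $\alpha>1$ there are charges $c_j\ge0$, depending only on $N,\eta,\alpha$, such that*
$$\sum_j\pi_jc_j\le\bar c\qquad\text{and}\qquad\sum_j\pi_j\,e^{K(M_j,M_j')-\beta c_j}\le1 .$$

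*Proof.* (a) Let $S=S_{\rm top}+S_{\rm bot}$. By (1), Lemma 3.1(a) and $\omega\le\tau$, the expected regret is at most
$$\frac{\ln d-S+3}{1+\tau-S/L}\le\frac{\ln d}{1+\tau}+3,$$
where we used $\ln d\le L$. The tail bound holds because every distribution used gives candidate $i$ probability at most $2e^{-g_i/L}$.

(b) The function $\omega$ is $O(1/L)$-Lipschitz, so the coin in step 2 has log-likelihood ratio $O(\tau\eta)$. It follows that $|\ln(M_j/M_j')|\le3\eta$. If $s>24$, then $K\le3(\alpha-1)\eta\le\beta/4$, and the charges $c_j=1/4$ work.

Now let $s\le24$, and evaluate $\omega$ and $S$ at $y'$. Let $q,q'$ be the probabilities of the top mechanism on $y,y'$. Lemma 2.1(b) gives $K_{\rm coin}=O(\beta/L)$ for the coin. The tilted probability of the top mechanism is
$$\tilde q=q^\alpha q'^{\,1-\alpha}e^{-K_{\rm coin}}=q'(1\pm O(\tau))=\omega\pm O(1/L).$$

Define a random variable $\Xi$ as follows. Draw $j\sim\pi$. With probability $1-\tilde q$, set $\Xi=-\tilde\gamma_j$. Otherwise draw $\lambda$ as in the top mechanism and set $\Xi=\lambda^2-c\varepsilon_\lambda-k_j$, with $c$ from Lemma 2.1(b).

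Reveal the coin and, in the top mechanism, $\lambda$. Lemmas 2.1, 3.1 and 3.2 then give
$$\sum_j\pi_je^{K(M_j,M_j')-\beta k_j}\le e^{K_{\rm coin}}\,\mathbb Ee^{\beta\Xi}\le\exp\Big(\beta\big(\mathbb E\Xi+O(1/L+\tau s^2)\big)\Big).$$
The last step uses that $\beta$ and $\Xi$ are bounded and that $\mathbb E\Xi^2=O(\tau)$.

In the top mechanism, $\lambda^2=1+O(\tau)$. So (3), (4) and Lemma 3.1(b) yield
$$\begin{aligned}\mathbb E\Xi&\le\frac23\omega-\frac2{3L}\Big(\tfrac56\ln L-S\Big)+O(1/L+\tau s^2)\\&=\frac{2\tau}3-\frac{5\ln L}{9L}+O(1/L+\tau s^2).\end{aligned}$$
The data-dependent quantity $S$ has canceled. We may therefore take
$$c_j=k_j+\frac{2\tau}3-\frac{5\ln L}{9L}+C(1/L+\tau s^2)\ge0.$$
For large $N_0$, the term $-\Theta(s^2)$ in (3) absorbs $C\tau s^2$. Hence $\sum_j\pi_jc_j\le\bar c$. ∎

## 4 Finding the Tree in Linear Time

Let $N\ge N_0$ be the least integer for which $L=N^3$ satisfies $L\ge\ln(5mL/n)$. Then $h\le L\le h+O(h^{2/3})$. Define $\eta$ by
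$$\tfrac12(1+1/L)\,n\,\bar c\,\eta^2=(1-1/L)\rho.\tag{6}$$
Since $\rho\le n/\ln^3n$, we have $\eta\le1/L$ for all large $n$. For bounded $n$, Theorem 1.1 follows from Lemma 2.2, so we assume $n$ is large.

The *key* of a vertex set $U$ is $\sum_{v\in U}(\deg v+\lceil m/n\rceil)$. Ties between keys are broken independently of the weights.

> **Algorithm 2: Private MST**
> 1. Start with the empty forest.
> 2. While there are more than $1+n/L$ components, and each label $j$ has occurred fewer than $\lfloor(1+1/L)\pi_jn\rfloor$ times:
>    - take a component $U$ of minimum key;
>    - run Select on the edges leaving $U$, with costs $y=\eta w$;
>    - add the selected edge to the forest.
> 3. Contract the forest and complete the tree using Lemma 2.2 with $\rho'=\rho/L$.

The keys sum to at most $5m$. When $k$ components remain, the chosen $U$ therefore satisfies
$$\sum_{v\in U}\deg v\le5m/k\le e^L,\qquad|U|\le5n/k\le5L.\tag{7}$$

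**A Sampling Structure.** As in [12], we group edges to avoid scanning each cut. We group by rank instead of by weight, so that one structure serves all temperatures.

**Lemma 4.1.** *After $O(m)$ preprocessing, for any $\lambda>0$ and any $U\neq V$ satisfying (7), we can sample exactly from $p_\lambda$ on the cut of $U$ in expected time $O(L^2)$.*

*Proof.* At each vertex, group $0$ holds its $10L$ lightest edges. For $i\ge1$, group $i$ holds the edges with ranks in $(5L2^i,5L2^{i+1}]$. Linear-time selection on geometrically shrinking sets builds all groups and their minima in time $O(m)$.

We use rejection sampling over the groups of the vertices in $U$. In group $0$, give each cut edge its true mass $e^{-\lambda y_e}$. In each later group, give every edge the mass of the group's lightest edge. Draw an edge according to these masses. Reject it if it is internal to $U$, and otherwise accept with probability equal to its true mass divided by its assigned mass.

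Since $G$ is simple, each vertex has fewer than $5L$ internal edges. So at least half of any full group lies in the cut. The assigned mass of group $i\ge1$ is thus at most four times the true cut mass of group $i-1$. Each trial succeeds with probability at least $1/5$. A trial takes time $O(\sum_{v\in U}(L+\log\deg v))=O(L^2)$. ∎

**Proof of Theorem 1.1.**

**Privacy.** Fix neighbors and an order $\alpha$, and consider the transcript of labels $j_t$ and selected edges. The next cut and the decision to stop depend only on this transcript and on $G$. We use the supermartingale argument behind Rényi filters [6].

Let $\mathcal L_t$ be the likelihood ratio of the first $t$ steps. By Lemma 3.3(b),
$$\mathcal L_t^\alpha\exp\Big(-\beta\sum_{t'\le t}c_{j_{t'}}\Big)$$
is a supermartingale under the second input. The stopping rule ensures $\sum_tc_{j_t}\le(1+1/L)n\bar c$ on every transcript. By optional stopping and (6), step 2 has $K\le\alpha(\alpha-1)(1-1/L)\rho$. Composition with step 3 gives $\rho$-zCDP.

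**Utility.** Let $H$ be the current contracted graph and let $e$ leave $U$. In an MST of $H$, the path joining the ends of $e$ contains an edge $e'$ that leaves $U$. Deleting $e'$ gives a spanning tree of $H/e$. Thus
$$w_e+\mathrm{OPT}(H/e)-\mathrm{OPT}(H)\le w_e-\min_{e'\text{ leaves }U}w_{e'}.$$
Summing over the steps, the total error is at most $1/\eta$ times the sum of the regrets, plus the error of step 3.

By Lemma 3.3(a) and (7), the conditional expected regrets always sum to at most
$$\frac1{1+\tau}\sum_{k=2}^n\big(\ln(5m/k)+O(1)\big)\le\frac{n(h+O(1))}{1+\tau}.$$
With probability $1-n^{-\omega(1)}$, no regret exceeds $n^{1/4}$. Azuma's inequality for the regrets truncated at $n^{1/4}$ shows that, with the same probability, their sum exceeds the displayed bound by at most $n$. From (6),
$$\frac1{(1+\tau)\eta}=\sqrt{\frac n{6\rho}}\Big(1-\frac{2\ln L}{3L}+O(1/L)\Big).$$
Since $h\ln(L)/L=\ln h\pm O(1)$, step 2 contributes the bound in the theorem.

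By a Chernoff bound, some label reaches its limit with probability at most $Ne^{-\Omega(n/(NL^2))}$. If none does, step 3 selects at most $n/L$ edges. Lemma 2.2 then bounds its error by $O(n^{3/2}/\sqrt\rho)$, both in expectation and with probability $1-e^{-n}$. If a label does reach its limit, the conditional expected error of step 3 is $O((nL)^{3/2}/\sqrt\rho)$. This case contributes negligibly to the expectation.

**Running Time.** The minimum key never decreases, so a bucket queue finds all chosen components in total time $O(m)$. A merge relabels the $O(L)$ vertices of $U$.

To toss the coin in Select, draw $\xi$ uniformly from $[0,1]$ and compare it with $\omega/(1+\omega)$. If $\xi>\tau$, we know the outcome without computing $\omega$, and we use Lemma 4.1. These steps cost $O(nL^2)=O(m)$ in total expectation.

If $\xi\le\tau$, we scan the cut and evaluate $F$ at the $O(N)$ points that define $\omega$. Sampling from $\tilde p_\lambda$ takes $O(d+L)$ further time. Indeed, only the $\lfloor1/\tau\rfloor$ lightest candidates can have $u_i>\tau$, and for each possible number of them the normalizing equation is quadratic in $\sqrt t$. By (7), these steps have total expected cost
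$$O\Big(nL+\tau N\sum_{n/L<k\le n}\frac mk\Big)=O\big(nL+mN^{-1/2}\ln L\big)=O(m).$$
Step 3 also takes expected time $O(m)$. ∎

## 5 A Matching Lower Bound

We prove Theorem 1.2 here and Theorem 1.3 in Appendix A.2. We may assume that $n$ is large. Define
$$\psi(z)=\begin{cases}5/2-\sqrt{|z|}&z\le-1,\\3/2&|z|\le1,\\\sqrt z+1/(2z)&z\ge1.\end{cases}$$
This function is $1$-Lipschitz. Checking each piece shows that $\psi^2-2\psi'\ge z$ almost everywhere.

Let the $X_e$ be i.i.d. with density proportional to $\exp(-\int_0^z\psi)$. Both tails decay as $e^{-\Omega(|z|^{3/2})}$. Let the $\sigma_e$ be independent uniform signs. For $0<\theta\le1$, set
$$Z=X+\theta\sigma,\qquad w=-Z/\theta.$$

**Lemma 5.1.** *The output $T$ of any $\rho$-zCDP algorithm on $w$ satisfies $\mathbb EZ(T)\le2\rho/\theta^2+O(\theta n\ln^{4/3}n)$.*

*Proof.* Let $\phi_e=\theta\psi(X_e)\sigma_e-\theta^2\psi(X_e)^2/2$, and condition on $X$. Suppose the algorithm were run on the neighbor $-X/\theta$ of $w$. Its output would be independent of $\sigma$, and $\exp(\sum_{e\in T}\phi_e)$ would have mean at most one, because $\cosh a\le e^{a^2/2}$. The true law of $(\sigma,T)$ has KL divergence at most $\rho$ from this one. The Donsker–Varadhan inequality gives
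$$\mathbb E\sum_{e\in T}\phi_e\le\rho.$$

Given $Z$, the tree is independent of $\sigma$. We may therefore replace $\phi_e$ by $\mathbb E[\phi_e\mid Z_e]$. Fix $Z_e=z$, and let $\langle\cdot\rangle$ denote the average over $[z-\theta,z+\theta]$. Put $t=\theta\langle\psi\rangle$ and $a_\pm=\theta\psi(z\pm\theta)$. Then $|a_\pm-t|\le\theta^2$, and Bayes' rule gives $\mathbb E[\sigma_e\mid z]=\tanh t$. Also,
$$\tfrac12(a_+-a_-)=\theta^2\langle\psi'\rangle\le\tfrac12\theta^2(\langle\psi^2\rangle-z)\le\tfrac12(t^2+\theta^4-\theta^2z).$$
Using $t\tanh t\ge t^2-t^4/3$ and $|t|\le\theta(4+\sqrt{|z|})$, we obtain
$$\begin{aligned}\mathbb E[\phi_e\mid z]&\ge\tfrac12(a_++a_-)\tanh t-\tfrac12(a_+-a_-)-\tfrac12(|t|+\theta^2)^2\\&\ge\tfrac12\theta^2z-t^4/3-2\theta^2|t|-\theta^4\\&\ge\tfrac12\theta^2z-C\theta^3(1+z^2).\end{aligned}$$
Now sum over $T$ and use $\mathbb E\max_eZ_e^2=O(\ln^{4/3}n)$. ∎

**Lemma 5.2.** *Let $u=h-\frac23\ln h$ and $A=n(3u/2)^{2/3}$. If $G$ has minimum degree at least $m/n$, then $\mathbb E\max_TZ(T)\ge A(1-O(1/h))$.*

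*Proof.* By Jensen's inequality it suffices to prove this for $X$. For $z\ge1$, the density of $X_e$ is proportional to $z^{-1/2}e^{-\frac23z^{3/2}}$. A change of variables gives
$$q(x):=\Pr\big[X_e>(3x/2)^{2/3}\big]\ge c\,e^{-x}(1+x)^{-2/3}\qquad(x\ge0).$$

Order the vertices uniformly at random. Each vertex $v$ selects its largest-valued edge to an earlier vertex, provided that value is positive. Write the value as $(3U_v/2)^{2/3}$, with $U_v=0$ if nothing is selected. The selected edges form a forest.

The number of earlier neighbors of $v$ is uniform on $\{0,\dots,\deg v\}$. Hence, for $0\le x\le u$,
$$\Pr[U_v\le x]\le\frac1{(\deg v+1)\,q(x)}\le Ce^{x-u}.$$
Thus $\mathbb E\min\{U_v,u\}\ge u-C$. Since $U_v^{2/3}\ge u^{-1/3}\min\{U_v,u\}$, the forest has expected value at least $A(1-O(1/h))$.

The forest has $k=|\{v:U_v=0\}|$ components, and $\mathbb Ek=O(ne^{-h})$. Complete it using edges of a fixed spanning tree $T_0$. The loss is at most $(k\sum_{e\in T_0}X_e^2)^{1/2}$, whose expectation is $O(ne^{-h/2})=O(A/h)$. ∎

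**Proof of Theorem 1.2.** Choose $\theta=\sqrt{6\rho/A}\le1$. By the two lemmas, the expected error on the random input $w$ is at least
$$\frac{A(1-O(1/h))-A/3}{\theta}-O(n\ln^{4/3}n)=\frac{n^{3/2}(u-O(1))}{\sqrt{6\rho}}.$$
The last term on the left is absorbed because $\rho\le n/\ln^3n$. Some fixed $w$ has at least this expected error. ∎

## 6 Conclusion and Open Problems

We have determined the first two terms of the optimal error for private spanning trees under zCDP, and shown that linear time suffices to attain them. The exact constant remains open for graphs of bounded degree, where the $O(1)$ term is as large as the others. We also do not know the second-order term for graphs with very unequal degrees, or under approximate differential privacy.

## A Appendix

### A.1 Proofs for the Preliminaries

**Proof of Lemma 2.1.** (a) With $\mu=\mathbb EZ$, we have
$$1-\operatorname{Var}Z=\mathbb E(1-Z^2)+\mu^2,\qquad \mathbb E(Z-\mu)^3=\mathbb E[(Z-\mu)(Z^2-1)]-2\mu\operatorname{Var}Z.$$
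The third central moment thus has absolute value at most $2\mathbb E(1-Z^2)+2|\mu|\le4\sqrt{1-\operatorname{Var}Z}$.

(b) Let $\varphi(t)=\ln\mathbb E_{P'}e^{t\ell}$. Since $\varphi(0)=\varphi(1)=0$, the integral formula for second divided differences gives
$$K(P,P')=\varphi(\alpha)=\tfrac12\alpha(\alpha-1)\,\mathbb E\varphi''(t).\tag{8}$$
Here $t$ has the triangular density on $[0,\alpha]$ with peak $2/\alpha$ at $1$, and $\varphi''(t)$ is the variance of $\ell$ under the tilt $e^{t\ell}$.

Shift $\ell/(\lambda\eta)$ to a variable $Z\in[-1,1]$. Under the tilt $e^{uZ}$, let it have mean $\mu(u)$ and variance $1-\varepsilon(u)$. Then $K=\beta\lambda^2(1-\mathbb E\varepsilon(u))$, where $u\in[0,s\lambda]$ has density at most $2/(s\lambda)$.

Let $x=\min\{1,s\lambda\}/16$. Wherever $\varepsilon(u)<x^2$, we have $|\mu(u)|<x$ and $\mu'(u)\ge1/2$. As $\mu$ is nondecreasing, this set has length at most $4x$, and hence probability at most $1/2$. So $\mathbb E\varepsilon(u)\ge x^2/2$.

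By (a), $\sqrt{\varepsilon(u)}$ is $2$-Lipschitz. If $s\lambda\le\sqrt{\varepsilon(0)}/4$, then $\varepsilon(u)\ge\varepsilon(0)/4$ throughout. Otherwise $x^2\ge c\,\varepsilon(0)$. In both cases $\mathbb E\varepsilon(u)\ge c\,\varepsilon(0)$. Averaging the two lower bounds proves the claim. ∎

**Proof of Lemma 2.2.** Let $\lambda=\sqrt{2\rho'/k}$ and draw independent standard Gumbel variables $Y_e$. Compute the MST of $w-Y/\lambda$, which takes expected linear time [9].

The variables $e^{\lambda w_e-Y_e}$ are independent exponentials with rates $e^{-\lambda w_e}$. By memorylessness, each of the $k$ choices of Kruskal's algorithm is distributed as $p_\lambda$ on the edges that join different components. Lemma 2.1(b) and composition show that the algorithm is zCDP with parameter $k\lambda^2/2=\rho'$.

The error is at most $\max_T(Y(T)-Y(T^*))/\lambda$. For a fixed tree $T$,
$$\mathbb Ee^{(Y(T)-Y(T^*))/2}=\big(\Gamma(\tfrac12)\Gamma(\tfrac32)\big)^{|T\setminus T^*|}\le2^k.$$
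There are at most $(em/k)^k$ trees. Markov's inequality and a union bound complete the proof. ∎

### A.2 The Limit of Input Perturbation

**Proof of Theorem 1.3.** Let block $j$ consist of the edges $\{i,j\}$ with $i<j$, and add $jR$ to their weights. As $R\to\infty$, the algorithm converges to choosing the lightest noisy edge independently in each block. We can exclude an edge by adding a further $R/2$. The KL bound $\rho$ passes to the limit by lower semicontinuity.

Let $H$ be the noise distribution function and $M=\lfloor n/\ln n\rfloor$. There are $n'=n-2M$ *large* blocks, each with at least $2M$ edges. Put $\kappa=\sqrt{\rho/(2n')}$, which tends to zero.

*Privacy forces the noise to spread.* Fix $k\le M$ and $a\in\mathbb R$. In every large block keep two groups of $k$ edges. Compare the neighboring inputs in which the groups have weights $(0,a)$ and $(-1,a+1)$. Let $Y,Y'$ be the maximum noises in the two groups. Additivity of KL divergence and Pinsker's inequality give
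$$\Pr[a\le Y'-Y<a+2]\le\kappa.$$
Integrating over $a\in[-2,0]$ yields
$$J_k:=\int\big(H(t+2)^k-H(t)^k\big)^2dt=\mathbb E(2-|Y-Y'|)_+\le2\kappa.$$
For $k>M$, the map $x\mapsto x^{k/M}$ is $(k/M)$-Lipschitz on $[0,1]$, so $J_k\le2\kappa(k/M)^2$.

Let $r=1-1/M$ and $v(t)=\operatorname{artanh}(rH(t))$. The identity
$$\sum_{k\ge1}\frac{(x^k-y^k)^2}{k}=2\ln\cosh(\operatorname{artanh}x-\operatorname{artanh}y)$$
gives
$$\int\ln\cosh\big(v(t+2)-v(t)\big)\,dt=\frac12\sum_{k\ge1}\frac{r^{2k}J_k}k\le\kappa(\ln M+2).$$

Choose $t_0,t_1$ with $H(t_0)=1-1/\ln n$ and $H(t_1)=1-\ln(n)/M$. The integral of $v(t+2)-v(t)$ over $[t_0-2,t_1]$ is at least
$$B:=2(v(t_1)-v(t_0))=(1-o(1))\ln n.$$
With $D=t_1-t_0+2$, Jensen's inequality gives $D\ln\cosh(B/D)\le(1+o(1))\kappa B$. The function $\ln\cosh(x)/x$ is increasing and asymptotic to $x/2$ at zero. Therefore
$$t_1-t_0\ge(1-o(1))\frac{\ln n}{2\kappa}.$$

*Spread noise causes error.* In each large block, give one edge weight $0$ and all others weight $t_1-t_0$. The light edge loses whenever its noise is at most $t_0$ and some other noise exceeds $t_1$. This has probability $1-o(1)$. For large $R$, the expected error is thus at least
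$$(1-o(1))\,n'(t_1-t_0)\ge(1-o(1))\frac{n^{3/2}\ln n}{\sqrt{2\rho}}.\qquad∎$$
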